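# The Rank Pricing Problem with long lists: guaranteed revenue and approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A company that posts one price per product can never collect more than the sum of its customers' budgets. In the Rank Pricing Problem it collects the whole sum if preference lists are complete and products are at least as numerous as customers. We determine what happens when products are scarcer. With $m$ customers and lists of at least $d\le m$ products, the worst-case share of the total budget earned by optimal prices is $(1+o(1))H_d/H_m$ as $m\to\infty$, uniformly in $d$, where $H_j$ is the $j$-th harmonic number. If $d/m$ is bounded away from 1, the worst-case share lost is also $(1+o(1))(1-H_d/H_m)$. For $d/\ln m\to\infty$, we deduce that the strengthened formulation of Calvete et al., without preprocessing, has worst-case integrality ratio $(1+o(1))H_m/H_d$. Finally, for complete lists over $n$ products and at most $n^c$ customers, with $c>1$ a fixed rational, we give a polynomial $(c+\varepsilon)$-approximation and prove that no factor below $c$ is possible unless NP = ZPP.

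**Keywords:** Rank Pricing Problem, Price Discrimination, Approximation Algorithms, Integrality Gap

## 1 Introduction

A wide catalogue helps a company to charge different amounts to different people. Prices are the same for everybody, but a wealthy customer may choose an expensive product because he likes it, while cheaper ones remain available to the others. It is natural to ask how much of the customers' money can be reached in this way when the company has no control over their tastes.

The Rank Pricing Problem (RPP) is a suitable setting for the question. Each customer has a budget and an ordered list of products, and takes the first one he can pay for. The rule goes back to Rusmevichientong et al. [18]. Calvete et al. [8] give formulations, valid inequalities and preprocessing techniques, and later work deals with ties [12] and heuristics [9, 16]. A by-product of the preprocessing, [8, Corollary 4.8], is that every customer can be made to spend his entire budget when lists are complete and customers do not outnumber products. At the other extreme, the uniform price argument of Aggarwal et al. [1] and Guruswami et al. [15] secures a share $1/H_m$ of the total budget of $m$ customers, and this is tight for one product. We know of no result that determines the share between these two cases.

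As regards approximation, logarithmic factors are the norm. Briest and Krysta [6] prove polylogarithmic hardness for min-buying and for rank-buying with product-dependent budgets, and Chalermsook et al. [10] strengthen the min-buying bound. For the related assortment problem, Aouad et al. [2] and Berbeglia and Joret [4] give nearly matching hardness results and guarantees. The closest relatives of our question concern exchangeable valuations of $n$ items, under quasi-linear or min-buying behaviour. There, Elmachtoub and Hamilton [13] show that item prices beat a uniform price by a factor $O(\log n)$ at most, and Cui et al. [11] construct a distribution for which this gain occurs.

In this paper, we show that in the RPP lists of length $d\le m$ multiply the guaranteed share $1/H_m$ by a factor asymptotic to $H_d$, for all budgets and preferences, and that no larger factor can be guaranteed (Theorem 4.5). The guarantee has an explicit form (Theorem 3.2). For example, lists of $\sqrt{2m}$ products always yield half of the total budget. With a million customers this takes 1415 products, whereas $1/H_m$ is below 7%. We then determine the worst-case gap of the strengthened formulation of [8] for lists much longer than $\ln m$. Finally, for complete lists with $m\le n^c$, we replace the logarithmic approximation factor by the constant $c+\varepsilon$ and show that $c$ is the exact threshold unless NP = ZPP (Theorem 6.2).

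Section 2 fixes the notation; Section 3 presents the pricing algorithm; Section 4 builds matching instances; Section 5 treats the linear relaxation; Section 6 establishes the approximation threshold; and Section 7 contains some final remarks.

## 2 The guaranteed share

Let $I$ be the set of products and $K$ the set of customers, numbered so that their budgets satisfy $\beta_1\ge\beta_2\ge\dots>0$. Customer $k$ has a strictly ordered list $S^k\subseteq I$. Given prices $p$, he buys the best $i\in S^k$ with $p_i\le\beta_k$, if there is one. Supply is unlimited. We write $p_i=\infty$ for a price above all budgets. Prices are assumed positive, since raising a zero price to the smallest budget changes no purchase.

Let $W=\sum_k\beta_k$ and let OPT be the optimal revenue. The *loss* on a customer is his budget minus his payment. An instance is *complete* if $S^k=I$ for all $k$. We write $H_j=1+\frac12+\dots+\frac1j$.

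**Definition 2.1.** The *share* of an instance is $\mathrm{OPT}/W$. We denote by $\rho(d,m)$ the infimum of the share over instances with at most $m$ customers and $|S^k|\ge d$ for all $k$. We denote by $\rho^*(d,m)$ the infimum over complete instances with at most $m$ customers and exactly $d$ products.

Clearly $\rho\le\rho^*$, and $\rho$ is non-decreasing in $d$. We shall bound $\rho$ from below and $\rho^*$ from above.

## 3 A pricing algorithm

Consider $m>d$ customers with lists of length at least $d$. The algorithm has three parameters: an integer $1\le s\le d$, a number $r>0$, and a continuous function $\psi$ on $[0,1]$ such that
$$0<\psi(y)\le\varphi(y):=\sum_{j=0}^{s-1}(1-y)^j .$$
From them we define
$$E(y)=s\exp\Big(\frac1r\int_y^1\psi\Big),\qquad \tau(y)=d+\frac1r\int_y^1E .$$
Thus $\tau$ is decreasing, and
$$\tau(1)=d,\qquad E(1)=s,\qquad E=-r\tau',\qquad E'=\psi\tau'. \tag{1}$$
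For real $x>0$, put $\beta(x)=\beta_{\min\{\lceil x\rceil,m\}}$.

**Algorithm 1**

*Step 1.* For $k=1,\dots,d-s$, give price $\beta_k$ to the best product of $S^k$ that has no price yet. Call the remaining products *free*.

*Step 2.* For each free product $i$, draw $Y_i$ uniformly and independently from $[0,1]$, and set $p_i=\beta(\tau(Y_i))$.

Step 1 is the serial dictatorship underlying the function $u$ of [8, Section 4]. Treating products independently at random is also a familiar device, used for assortments in [2]. The new ingredients are the distribution in Step 2 and the balance between the two steps.

**Proposition 3.1.** *If $\tau(0)\ge m$, the expected revenue of Algorithm 1 is at least*
$$\sum_{k\le d-s}\beta_k+r\sum_{k>d}\beta_k .$$

*Proof.* A customer $k\le d-s$ can afford the product priced in his turn, and every product he prefers to it costs at least $\beta_k$. Hence he pays $\beta_k$.

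Now fix $k>d-s$ and $x\in(k-1,k]$. Call a free product $i$ *eligible* if $\tau(Y_i)\ge x$. This is the event $Y_i\le F(x)$, where $F(x)=1$ for $x\le d$ and $F=\tau^{-1}$ on $[d,m]$. Eligible products cost at most $\beta_k$, and all other products cost at least $\beta_k$. So, if $S^k$ contains an eligible product, customer $k$ either buys the best such product or pays $\beta_k$. Since $S^k$ contains at least $s$ free products, his expected payment is at least
$$\varphi(F(x))\int_0^{F(x)}\beta(\tau(y))\,dy .$$

We integrate over $x\in(d-s,m]$, exchange the integrals and discard the values $y<F(m)$. The expected revenue from the customers $k>d-s$ is then at least
$$\int_{F(m)}^1\beta(\tau(y))\left(\int_{d-s}^{\tau(y)}\varphi(F(x))\,dx\right)dy. \tag{2}$$
By $\varphi(1)=1$ and (1), the inner integral equals
$$s-\int_y^1\varphi\,\tau'\ \ge\ s-\int_y^1E'=E(y)=-r\tau'(y).$$
Therefore (2) is at least $r\int_d^m\beta(x)\,dx=r\sum_{k>d}\beta_k$. □

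**Theorem 3.2.** *Consider an instance with at most $m$ customers and lists of length at least $d$.*

1. *Its share is at least $H_d/(H_d+\ln m)$.*
2. *Its share is at least $r$ for every $r\in(0,1)$ satisfying*
$$d\ \ge\ \frac{m^r}{(1-r)^{1-r}}. \tag{3}$$
*In particular, it is at least $(\ln d-1/e)/\ln m$ when $2\le d\le m$.*
3. *For fixed rational $r\in(0,1)$ and $\varepsilon>0$, prices earning at least $(r-\varepsilon)W$ can be found in deterministic polynomial time whenever (3) holds.*

*Proof.* We may assume that there are exactly $m$ customers. Running Step 1 for the $\min\{d,m\}$ richest customers, with all other prices infinite, collects their whole budgets. This settles the case $m\le d$. For $m>d$ it gives $\mathrm{OPT}\ge\sum_{k\le d}\beta_k$.

1\. Take $s=d$, $\psi=\varphi$ and $r=H_d/\ln m$. Since $\int_0^1\varphi=H_d$, we have $E(0)=sm$. Since $\psi\le s$, (1) gives $\tau(0)-d\ge(E(0)-E(1))/s=m-1$. Proposition 3.1 yields $\mathrm{OPT}\ge r\sum_{k>d}\beta_k$, and hence $W\le(1+1/r)\mathrm{OPT}$.

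2\. Condition (3) is equivalent to
$$\big((1-r)d\big)^{(1-r)/r}\ge m/d . \tag{4}$$
As $m>d$, it implies $s:=\lfloor(1-r)d\rfloor\ge1$. The function $\psi(y)=s/(1+sy)$ is admissible, because $y\varphi(y)=1-(1-y)^s$ and $(1-y)^s\le1/(1+sy)$. Integration gives
$$\tau(y)=d+\frac{s+1}{1-r}\left[\Big(\frac{s+1}{1+sy}\Big)^{(1-r)/r}-1\right]. \tag{5}$$
From $s+1>(1-r)d$ and (4) we obtain $\tau(0)\ge d+d(m/d-1)=m$. Moreover $d-s\ge rd$, so $\sum_{k\le d-s}\beta_k\ge r\sum_{k\le d}\beta_k$. Proposition 3.1 now gives expected revenue at least $rW$. The last claim follows from $(1-r)^{1-r}\ge e^{-1/e}$.

3\. Formula (5) can be inverted explicitly. So the distribution of each price can be approximated in polynomial time by a rational one, within total variation distance $\varepsilon/|I|$. This changes the expected revenue by at most $\varepsilon W$. Under independent prices, the expected payment of $k$ is
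$$\sum_{i\in S^k}\mathbb E\big[p_i\mathbf 1_{p_i\le\beta_k}\big]\prod_{j\text{ before }i\text{ in }S^k}\Pr[p_j>\beta_k].$$
This expression is computable in polynomial time, so the prices can be fixed one at a time without decreasing the conditional expectation of the revenue. □

## 4 Worst-case instances

Our instances consist of groups of customers who share a budget and spread their purchases almost evenly over the products they can afford. Throughout this section there are $n$ products and lists are complete.

### 4.1 Evenly spread purchases

Given a price vector, let $\pi(b)$ be the mean of the prices not exceeding $b$, with $\pi(b)=0$ if there are none. The function $\pi$ is non-decreasing. Put
$$g(x)=e^{-x}\pi(e^x)\in[0,1].$$
This is the fraction of a budget $e^x$ spent on a uniformly chosen affordable product.

**Lemma 4.1.** *For every price vector and every $\delta>0$,*
$$\int_{\mathbb R}g\le H_n,\qquad \int_{\mathbb R}\frac{g}{1+\delta-g}\le\ln n+\ln(1+1/\delta).$$

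*Proof.* Let $x$ increase, and let the products become affordable one at a time, treating equal prices consecutively. When the $j$-th product enters, $1-g$ is multiplied by $1-1/j$. Between entries, $g'=-g$. Also $g$ tends to 0 at both ends of the line. Hence $\int g$ is the sum of the jumps of $g$, which is at most $H_n$.

Similarly, $V=-\ln(1+\delta-g)$ has equal limits at both ends and satisfies $V'=-g/(1+\delta-g)$ between entries. Its first jump is $\ln(1+1/\delta)$, and for $j\ge2$ its $j$-th jump is at most $\ln\frac{j}{j-1}$. Adding the jumps gives the second bound. □

We shall combine this with Jensen's inequality. The function $y\mapsto y/(1+\delta-y)$ is convex on $[0,1]$. So, for an interval $X$ of length $\Lambda$ and a measurable $h:X\to[0,1]$,
$$\int_X\frac{h}{1+\delta-h}\le\nu\quad\Longrightarrow\quad\frac1\Lambda\int_Xh\le\frac{\nu}{\Lambda+\nu}+\delta. \tag{6}$$

The next notion is an additive variant of the approximately min-wise independent families of Broder et al. [7]. Random lists combined with a union bound over all pricings also appear in Briest et al. [5].

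**Definition 4.2.** An *$(a,\gamma)$-panel* is a finite sequence of rankings of $I$ with the following property. For all $A'\subseteq A\subseteq I$ with $1\le|A|\le a$, the proportion of rankings whose best element of $A$ lies in $A'$ is within $\gamma$ of $|A'|/|A|$.

Suppose that the members of a panel have budget $b$ and can afford at most $a$ products. If they can afford any, the distribution of their purchases is within total variation distance $\gamma$ of the uniform one. In either case,
$$\text{their mean payment is at most }\pi(b)+\gamma b. \tag{7}$$

**Lemma 4.3.** *Let $1\le a\le n$ and $q\ge\gamma^{-2}a\ln(2en/a)$ be integers. Then $q$ independent uniform rankings form an $(a,\gamma)$-panel with probability at least $1-1/e$.*

*Proof.* There are at most $(2en/a)^a$ pairs $(A',A)$. By Hoeffding's inequality, each fails with probability at most $2e^{-2q\gamma^2}\le2(2en/a)^{-2a}$. □

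Take an $(a,\gamma)$-panel of size $q$, integers $k_1>k_0\ge1/\gamma$ and a *discount* $0\le t<1/(k_1q)$. The associated *tail* contains, for each integer $k_0<k\le k_1$, one copy of the panel with budget $1/(kq)-t$. We set
$$\Lambda=\ln(k_1/k_0),\qquad \nu'=\ln n+2\ln(1+1/\gamma).$$
Before the discount, the total budget of the tail lies in $[\Lambda-\gamma,\Lambda]$.

**Lemma 4.4.** *Suppose that no customer of the tail can afford more than $a$ products. Then the total loss on the tail is at least*
$$\frac{\Lambda^2}{\Lambda+\nu'}-\gamma(2\Lambda+1).$$
*If moreover $t=0$, the revenue from the tail is at most $H_n+\gamma\Lambda$.*

*Proof.* Put $\tilde p_i=p_i+t$. A customer with budget $b-t$ can afford exactly the products with $\tilde p_i\le b$. His loss is $b-\tilde p_i$ if he buys $i$, and $b-t$ if he buys nothing.

Let $\tilde\pi(b)$ be the mean of the values $\tilde p_i\le b$, or $t$ if there are none, and let $h(x)=e^{-x}\tilde\pi(e^x)$. By (7), the mean loss in a copy with budget $b-t$ is at least $b-\tilde\pi(b)-\gamma b$. As $\tilde\pi$ is non-decreasing,
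$$\sum_{k_0<k\le k_1}q\,\tilde\pi\Big(\frac1{kq}\Big)\le\int_{k_0}^{k_1}q\,\tilde\pi\Big(\frac1{\kappa q}\Big)d\kappa=\int_Xh,$$
where $X=[-\ln(k_1q),-\ln(k_0q)]$. The total loss is thus at least $\Lambda-\gamma-\int_Xh-\gamma\Lambda$.

At each point of $X$, the function $h$ equals either the function $g$ of the vector $\tilde p$ or, if $t>0$, that of a single product priced $t$. Two applications of Lemma 4.1 give $\int_Xh/(1+\gamma-h)\le\nu'$, and (6) proves the first claim. If $t=0$, then $h=g$ and the revenue is at most $\int_Xg+\gamma\Lambda\le H_n+\gamma\Lambda$. □

### 4.2 The asymptotic value of the share

We can now answer the question raised in the introduction.

**Theorem 4.5.** *Let $\varrho$ be either $\rho(d,m)$ or $\rho^*(d,m)$. As $m\to\infty$,*
$$\varrho=(1+o(1))\frac{H_d}{H_m}\qquad\text{uniformly for }1\le d\le m,$$
*and, for each fixed $\eta\in(0,1)$,*
$$1-\varrho=(1+o(1))\Big(1-\frac{H_d}{H_m}\Big)\qquad\text{uniformly for }1\le d\le(1-\eta)m .$$

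*Proof.* Let $d\le(1-\eta)m$ and $L=\ln(m/d)\ge\eta$. In this range $H_m-H_d=L+O(1/d)=(1+o(1))L$ uniformly. Both formulas therefore follow there from
$$\frac{\varrho}{1-\varrho}=(1+o(1))\frac{H_d}{L}. \tag{8}$$
The first formula then extends to $d>m/2$, since $\varrho\ge\rho(\lfloor m/2\rfloor,m)\to1$. It remains to prove (8).

*Lower bound.* If $\ln d\le\sqrt{\ln m}$, then $L\sim\ln m$, and Theorem 3.2(1) gives $\rho/(1-\rho)\ge H_d/\ln m$. Otherwise, let
$$\theta=\frac{\ln d-\ln(1+\eta^{-1}\ln d)}{L}=(1-o(1))\frac{H_d}{L}.$$
For large $m$ we have $0<\theta\le\eta^{-1}\ln d$, and so $\ln(d/(1+\theta))\ge\theta L$. This is (4) for $r=\theta/(1+\theta)$. Hence $\rho/(1-\rho)\ge\theta$.

*Upper bound.* We build complete instances with $n=d$ products, and distinguish two cases.

**1. $L\ge(\ln\ln m)^2$.** The instance is a tail with
$$t=0,\quad a=n,\quad \gamma=(\ln m)^{-2},\quad q=\lceil2n/\gamma^2\rceil,\quad k_0=\lceil1/\gamma\rceil,\quad k_1=\lfloor m/q\rfloor .$$
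The panel exists by Lemma 4.3. There are at most $m$ customers, and $\Lambda=L-O(\ln\ln m)\sim L$.

If $\ln n\le\sqrt{\ln m}$, the second part of Lemma 4.4 bounds the share by $(1+o(1))H_n/L$. This quantity tends to 0, so the upper bound in (8) holds.

Otherwise $\nu'\sim H_n$, and the first part of Lemma 4.4 bounds the share by $\nu'/(\Lambda+\nu')+3\gamma$. Both $\nu'/(\Lambda+\nu')$ and $\Lambda/(\Lambda+\nu')$ are $\Omega(1/\ln m)$, so $3\gamma$ is negligible compared with either. Hence $\rho^*/(1-\rho^*)\le(1+o(1))\nu'/\Lambda$, as required.

**2. $\eta\le L<(\ln\ln m)^2$.** There may now be too few customers for accurate panels with $a=n$. We use smaller panels, and add rich customers who make it costly to offer many cheap products. Put $\nu=\ln n\sim\ln m$ and
$$\epsilon=\nu^{-1/5},\qquad R=\lceil10\log_2\nu\rceil,\qquad b_j=\frac{1-\epsilon-j\epsilon/R}{n}\quad(0\le j\le R).$$
With $t=1/(m+1)$, the instance has three parts:

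* $n$ customers with budget $1/n-t$ and pairwise different favourite products;
* for each $0\le j<R$, a $(\lfloor\epsilon^2n\rfloor,1/4)$-panel of size $\lceil\epsilon n/R\rceil$ with budget $b_j-t$;
* a tail with discount $t$, $a=\lfloor n/\nu^{10}\rfloor$, $\gamma=\nu^{-2}$, $q=\lceil n/\nu^5\rceil$, $k_0=\lceil1/(qb_R)\rceil$ and $k_1=\lfloor m/q\rfloor$.

For large $m$, all these panels exist by Lemma 4.3, and $k_1>k_0\ge1/\gamma$. We have $k_0q\sim n$ and $\Lambda=L+o(1)$. The first two parts contain at most $n+\epsilon n+R\le k_0q$ customers, so the total number of customers lies between $m-o(n)$ and $m$.

Before the discount, the first two parts have total budget $1+o(1)$ and the tail has $L+o(1)$. The discount removes $1-o(1)$. Thus $W=L+o(1)$.

Fix any prices and let $A_j=\{i:p_i\le b_j-t\}$, so that $A_0\supseteq\dots\supseteq A_R$. There are three possibilities.

* If $|A_0|>\epsilon^2n$, each product of $A_0$ is bought by the customer of the first part who ranks it first, with loss at least $\epsilon/n$. The total loss is at least $\epsilon^3$.
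* If $|A_0|\le\epsilon^2n$ and $|A_R|>a$, then $|A_R|>2^{-R}n$, so $|A_{j+1}|\ge|A_j|/2$ for some $j<R$. At least a quarter of panel $j$ buys in $A_{j+1}$, each with loss at least $\epsilon/(Rn)$. The total loss is at least $\epsilon^2/(4R^2)$.
* If $|A_R|\le a$, Lemma 4.4 applies, because all budgets of the tail are below $b_R-t$. Since $\Lambda+\nu'\sim\nu$, the loss is at least $(1-o(1))L^2/\nu$.

As $L^2/\nu=\nu^{-1+o(1)}$, the third bound is the smallest for large $m$. Dividing by $W$ gives $1-\rho^*\ge(1-o(1))L/\nu$, which implies the upper bound in (8). □

**Remark 4.6.** The formula for $1-\varrho$ cannot be extended to all $d<m$. Take $m-1$ products, $m-1$ customers with budget 2 and different favourites, and one customer with budget 1. Either the last customer buys nothing, or one of the others pays at most 1. Hence $1-\rho^*(m-1,m)\ge1/(2m-1)$, whereas $1-H_{m-1}/H_m=1/(mH_m)$.

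## 5 The gap of the strengthened formulation

We recall the model (SLL$_2$) of [8]. Let $0=b^0<b^1<\dots<b^M$, where $b^1,\dots,b^M$ are the distinct budgets and $\beta_k=b^{\sigma(k)}$. The binary variable $v_i^\ell$ gives product $i$ the price $b^\ell$, the binary variable $x_i^k$ assigns $i\in S^k$ to customer $k$, and $z_i^k\ge0$ is the resulting payment. The objective is to maximize $\sum z_i^k$. The set packing constraints are
$$\sum_{j\in S^k}x_j^k\le1,\qquad \sum_\ell v_i^\ell\le1,\qquad \sum_{j\text{ after }i\text{ in }S^k}x_j^k+\sum_{\ell\le\sigma(k)}v_i^\ell\le1,\qquad x_i^k+\sum_{\ell>\sigma(k)}v_i^\ell\le1 .$$
The cuts of [8, Proposition 7.3], which include the remaining constraints of the model, are
$$z_i^k\le b^rx_i^k+\sum_{\ell=r+1}^{\sigma(k)}(b^\ell-b^r)v_i^\ell+\sum_{\ell\in Q}(b^\ell-b^r)(x_i^k+v_i^\ell-1) \tag{9}$$
for $0\le r\le\sigma(k)$ and $Q\subseteq\{1,\dots,r-1\}$.

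Let LP be the optimal value when all of (9) is imposed and $(v,x)$ ranges over the convex hull of the binary solutions of the set packing constraints. This relaxation contains every clique inequality, and indeed every inequality valid for the set packing subproblem. No preprocessing is applied. Taking $r=\sigma(k)$ and $Q=\emptyset$ shows that $\mathrm{LP}\le W$.

**Proposition 5.1.** *Let $0<\varepsilon\le1/3$ and $D=\lceil\varepsilon^{-1}\ln(m/\varepsilon)\rceil$. Every instance with at most $m$ customers and lists of length at least $d$ satisfies*
$$\mathrm{LP}\ge(1-\varepsilon)^3\big(1-e^{-\varepsilon d/D}\big)W .$$

*Proof.* Group the budgets into the classes $\big((1-\varepsilon)^j\beta_1,(1-\varepsilon)^{j-1}\beta_1\big]$, $1\le j\le D$. The customers left out hold at most $\varepsilon W$, and we set their $z$-variables to zero. For any other customer $k$, let the *reference price* $b^{\ell(k)}\ge(1-\varepsilon)\beta_k$ be the smallest budget in his class.

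Put $\alpha=\varepsilon/D$, and let $(v,x)$ be the mean of the following random binary solution. For each reference price, with probability $\alpha$, all products get that price and $x=0$. With the remaining probability, which is at least $1-\varepsilon$, each product independently gets price $b^1$ with probability $\alpha$ and no price otherwise, and each customer takes the best priced product of his list. Then
$$x_i^k\le\alpha\le v_i^{\ell(k)},\qquad v_i^\ell\le2\alpha,\qquad\sum_ix_i^k\ge(1-\varepsilon)(1-e^{-\alpha d}).$$

Set $z_i^k=b^{\ell(k)}x_i^k$. Since $3\alpha\le1$, all terms on the right of (9) are non-negative. If $r\ge\ell(k)$, the first term is at least $z_i^k$. If $r<\ell(k)$, the first term and the term $\ell=\ell(k)$ together are at least $z_i^k$. The point is therefore feasible, and summing the $z_i^k$ gives the bound. □

**Corollary 5.2.** *Let $m\to\infty$ with $d\le m$ and $d/\ln m\to\infty$. The supremum of $\mathrm{LP}/\mathrm{OPT}$ over instances with at most $m$ customers and lists of length at least $d$ is $(1+o(1))H_m/H_d$.*

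*Proof.* Proposition 5.1 gives $\mathrm{LP}=(1-o(1))W$ uniformly over these instances, and Theorem 4.5 applies. □

## 6 The approximation threshold

Theorem 4.5 leaves open whether an efficient algorithm can do better on instances whose share is large. We show that, for complete lists and polynomially many customers, it cannot unless NP = ZPP.

We use the hardness of Label Cover [3, 17] in the following form. An instance is a bipartite multigraph $(V,U,\mathcal E)$ in which all vertices of $U$ have the same degree, with a map $f_e:\Sigma\to\Gamma$ for each edge. A labelling of $V$ by $\Sigma$ and of $U$ by $\Gamma$ satisfies $e=(v,u)$ if $f_e$ sends the label of $v$ to that of $u$. For every $\delta>0$ there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish *yes-instances*, where some labelling satisfies every edge, from *no-instances*, where no labelling satisfies more than a fraction $\delta$ of the edges.

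The first step produces incomplete lists. Sampling several neighbours of one vertex follows the idea of Feige's multi-prover system [14].

**Lemma 6.1.** *Let $1/\xi\ge2$ be an integer. There are $\delta>0$, a constant $T$ and a polynomial reduction from Label Cover to the RPP, with budgets in $\{1,\xi,\dots,\xi^{T-1}\}$, such that:*

1. *for a yes-instance, some prices make at least a fraction $1-\xi$ of the customers pay their whole budget;*
2. *for a no-instance and any prices, the mean over the customers of payment divided by budget is at most $5\xi$.*

*Proof.* Choose an integer $w$ so large that $\lambda=w/\xi^2$ satisfies $(1+H_{w\lambda})/w\le\xi$. Take $\delta=\xi/(w\lambda)^2$, which determines $\Sigma$ and $\Gamma$. Put $T=w+w|\Sigma|/\xi$ and $B_j=\xi^{T-j}$.

The products are the triples $(v,j,a)\in V\times\{1,\dots,T\}\times\Sigma$. There is one customer for each outcome of the following experiment, which can be realized with polynomially many equally likely outcomes.

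* Choose $u\in U$ uniformly, and independent uniform edges $e_h=(v_h,u)$ for $1\le h\le w$.
* Choose uniformly a sequence of distinct $j_1,\dots,j_w\in\{1,\dots,T\}$. Let $G_h=\{(v_h,j_h,a):a\in\Sigma\}$.
* Choose uniformly an index $i\in\{1,\dots,w\}$ and a linear order on $\Gamma$.
* Declare each product of $\bigcup_{h\ne i}G_h$ a *trap*, independently with probability $\xi/w$.

The customer has budget $B_{j_i}$ and lists the products of $\bigcup_hG_h$. The traps come first. The other products $(v_h,j_h,a)$ follow in the order of their images $f_{e_h}(a)$, with ties broken in favour of $G_i$ and otherwise arbitrarily.

1\. Give $(v,j,a)$ the price $B_j$ if $a$ is the label of $v$, and $\infty$ otherwise. Each list then has $w$ products of finite price, all with the same image. With probability at least $1-\xi$ none of them is a trap. In that case the one in $G_i$ comes first, and the customer pays $B_{j_i}$.

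2\. Fix any prices. Say that a product is *at level $j$* if its price lies in $(\xi B_j,B_j]$. Call the outcome a *success* if the customer buys a product at level $j_i$. Otherwise he pays at most a fraction $\xi$ of his budget, so it suffices to bound the probability of success by $4\xi$.

Let $\mathcal B_1$ be the event that some product of $\bigcup_{h\ne i}G_h$ is at level $j_i$. Given $i$, the edges and the $j_h$ with $h\ne i$, the index $j_i$ is uniform over $T-w+1$ values. At most $w|\Sigma|$ of them cause $\mathcal B_1$. Hence $\Pr[\mathcal B_1]\le\xi$.

Next, define
$$O(v,j)=\{a:p_{(v,j,a)}\le B_j\},\qquad O_h=O(v_h,j_h),\qquad Q_h=f_{e_h}(O_h).$$
Call $h$ *small* if $|O_h|\le\lambda$. Let $\mathcal B_2$ be the event that $Q_h\cap Q_{h'}\ne\emptyset$ for two different small indices.

To bound its probability, build a random labelling as follows. Draw distinct $j,j'$ uniformly. Label each $v$ with a uniform element of $O(v,j)$. For each $u$, draw a uniform edge $e'=(v',u)$ and label $u$ with the image under $f_{e'}$ of a uniform element of $O(v',j')$. Use arbitrary labels when these sets are empty.

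For a uniform edge $e=(v,u)$ and fixed $h\ne h'$, the tuple $(e,e',j,j')$ is distributed as $(e_h,e_{h'},j_h,j_{h'})$. When both sets have size at most $\lambda$ and their images meet, $e$ is satisfied with probability at least $\lambda^{-2}$. So each pair $h,h'$ causes $\mathcal B_2$ with probability at most $\lambda^2\delta$, and $\Pr[\mathcal B_2]\le\xi$.

Now fix edges and indices $j_h$ for which $\mathcal B_2$ fails, and renumber so that $j_1<\dots<j_w$. The index $i$ is still uniform. A success outside $\mathcal B_1$ requires a purchase in $G_i$, necessarily with a label in $O_i$. The customer can also afford every product of $G_h$ with $h<i$ and label in $O_h$. Let $h^*$ be the first index that is not small, or $w+1$ if there is none.

* If $i>h^*$, a purchase in $G_i$ requires that no product of $G_{h^*}$ with label in $O_{h^*}$ be a trap. This has probability at most $(1-\xi/w)^\lambda\le e^{-1/\xi}\le\xi$.
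* If $i<h^*$, the sets $Q_1,\dots,Q_i$ are disjoint. A purchase in $G_i$ requires that the first element of their union lie in $Q_i$. This has probability $|Q_i|/(|Q_1|+\dots+|Q_i|)$, read as 0 if $Q_i=\emptyset$. These fractions sum over $i<h^*$ to at most $H_{w\lambda}$.

Allowing also for $i=h^*$, a purchase in $G_i$ has conditional probability at most $\xi+(1+H_{w\lambda})/w\le2\xi$. Adding the probabilities of $\mathcal B_1$ and $\mathcal B_2$ gives $4\xi$. □

Completing the lists creates new sales, as Theorem 3.2 shows it must. We complete them with a panel, so that Lemma 4.1 limits what those sales can earn.

**Theorem 6.2.** *Fix a rational $c>1$ and $\varepsilon>0$, and consider the complete instances with $|K|\le|I|^c$.*

1. *They admit a deterministic polynomial $(c+\varepsilon)$-approximation.*
2. *Unless NP = ZPP, no deterministic polynomial algorithm earns more than $(1/c+\varepsilon)W$ on all those with $\mathrm{OPT}\ge(1-\varepsilon)W$. In particular, under the same assumption, no constant approximation factor below $c$ is achievable.*

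*Proof.* 1. Choose a rational $r$ with $1/(c+\varepsilon)<r<1/c$. Condition (3) holds with $d=|I|$ once $|I|$ exceeds a constant, and then Theorem 3.2(3) applies. The remaining instances have boundedly many products and customers. They are solved by enumeration, since some optimal solution uses only budgets as prices [8, Proposition 2.1].

2\. Fix a small $\xi<(c-1)/2$ as in Lemma 6.1, and take the instance produced by that lemma. Write its budgets as $1/\mu_k$, where the $\mu_k$ are bounded integers. Let $N$ be the maximum of its number of products, its number of customers and a large constant. Put
$$n=N^{1/\xi},\qquad Z=\Big\lfloor\frac{(c-1-2\xi)\ln n}{\ln(1+\xi)}\Big\rfloor,\qquad q=2n/\xi^2 .$$

The new instance has $n$ products. They comprise $Z$ disjoint copies of the old products, which is possible because $ZN\le n$, and additional ones as needed. Draw $q$ independent uniform rankings of the $n$ products.

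For each copy $z\in\{1,\dots,Z\}$ and each old customer $k$, create a class of customers with budget $b_{z,k}=(1+\xi)^{-z}/\mu_k$. The class has $\mu_k\lceil(1+\xi)^z/\xi\rceil$ members for each of the $q$ rankings. A member's list starts with the list of $k$ in copy $z$, which we call its *prefix*, and continues with all other products in the order of his ranking.

The number of customers is $O(ZNq\,n^{c-1-2\xi})=O(n^{c-\xi}\ln n)$, which is at most $n^c$ for large $N$. Each class has total budget in $[q/\xi,(1+\xi)q/\xi]$. So revenue divided by $W$ is within a factor $1+\xi$ of the mean, over the classes, of the fraction of the class budget that is spent.

For a yes-instance, use in copy $z$ the prices of Lemma 6.1(1) multiplied by $(1+\xi)^{-z}$, and give the additional products infinite prices. This yields $\mathrm{OPT}\ge\frac{1-\xi}{1+\xi}W$, whatever rankings were drawn.

For a no-instance, suppose that the rankings form an $(n,\xi)$-panel. By Lemma 4.3 this has probability at least $1-1/e$. Fix any prices. A customer either buys from his prefix, or makes the choice he would make with his ranking alone. His payment is thus at most the sum of the payments under these two lists.

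By Lemma 6.1(2), applied to each copy after rescaling, the prefixes contribute at most $5\xi$ to the mean fraction spent. By (7), the rankings contribute at most $g(\ln b_{z,k})+\xi$ in class $(z,k)$.

For fixed $k$, the intervals $[\ln b_{z,k},\ \ln b_{z,k}+\ln(1+\xi)]$ tile an interval of length $(c-1-2\xi)\ln n-O(1)$. On each of them $g\ge g(\ln b_{z,k})/(1+\xi)$, because $\pi$ is non-decreasing. Lemma 4.1 and (6), with $\delta=\xi$, therefore give for large $N$
$$\frac1Z\sum_zg(\ln b_{z,k})\le(1+\xi)\Big(\frac1{c-2\xi}+2\xi\Big).$$
Consequently
$$\frac{\mathrm{OPT}}W\le(1+\xi)\left[6\xi+(1+\xi)\Big(\frac1{c-2\xi}+2\xi\Big)\right].$$

For small $\xi$, the share is thus always at least $1-\varepsilon$ in the yes case, and at most $1/c+\varepsilon$ with probability at least $1-1/e$ in the no case. An algorithm as in the statement would give NP ⊆ coRP, and hence NP = ZPP. The last assertion follows by taking $\varepsilon$ small. □

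## 7 Conclusion

We have determined how the revenue guaranteed in the Rank Pricing Problem grows with the length of the lists. The asymptotic share $H_d/H_m$ joins the uniform price bound at $d=1$ to the full extraction found in [8] at $d=m$. Its reciprocal is also the asymptotic worst-case ratio of the strengthened relaxation when $d/\ln m\to\infty$. For complete lists with $m\le n^c$, the corresponding limit $c$ is the approximation threshold unless NP = ZPP.

Two questions remain. Remark 4.6 shows that the loss can follow a different law when $m-d=o(m)$, and we have not identified that law. Also, randomness enters the reduction of Theorem 6.2 only through the panel. A deterministic polynomial construction of $(n,\xi)$-panels of size $n^{1+o(1)}$ would give the same threshold under P ≠ NP.
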